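# Bandlet Image Estimation with Rough Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best basis bandlet estimator has been stated to be nearly minimax for images with $\mathbf C^\alpha$ edges whenever the underlying wavelet has $p>\alpha$ vanishing moments. We show that for Daubechies wavelets of large order this fails once $\alpha$ exceeds $(1-\log_4 3)p+O(\log p)\approx 0.21p$. On a fixed image with one edge, the risk then misses the minimax rate by a power of the noise level, for every threshold and every dictionary of polynomially many Alpert bandlets. We also prove an upper bound, for $\alpha\ge2$, a fine enough resolution and images that vanish near the boundary. Together, the two bounds locate the critical regularity up to an additive constant, and the exponent of the risk beyond it up to $O(p^{-2})$.

## 1. Introduction

Dossal, Le Pennec and Mallat [6] estimate an image in white noise of level $\sigma$ by thresholding in a best basis of bandlets. These bases are obtained by recombining wavelets along a geometric flow. Their final theorem gives the risk $(|\log\sigma|\sigma^2)^{\alpha/(\alpha+1)}$ for $\mathbf C^\alpha$ geometrically regular images, and asks only that the wavelet have $p>\alpha$ vanishing moments. This paper shows that the range of $\alpha$ is limited by the *smoothness* of the wavelet, and computes the loss outside this range. Daubechies wavelets turn out to need about $4.82\,\alpha$ vanishing moments when $\alpha$ is large.

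Section 2 recalls the white noise model and the images of Korostelev and Tsybakov [9], whose minimax risk is of order $\sigma^{2\alpha/(\alpha+1)}$. It also reviews the known bounds for bandlets.

Section 3 deals with an arbitrary dictionary of orthonormal bases. Model selection theory [3, 6] bounds the risk from above by a penalized approximation error. Theorem 1 gives a converse for each image and each threshold. A lower bound on approximation is therefore enough for our purpose.

Section 4 turns to bandlets. The rates are expressed through
$$
e(\alpha,r)=1+\frac{\alpha-1}{\alpha}\,\frac{r}{r+1},\tag{1}
$$
which increases with $r$ and equals the minimax exponent $2\alpha/(\alpha+1)$ at $r=\alpha$. We attach two smoothness indices $r_-\le r_+$ to the wavelet. Under the assumptions stated there, Theorem 4 shows that the risk on the worst image lies between $\sigma^{e(\alpha,r_+)}$ and $\sigma^{e(\alpha,\min(\alpha,r_-))}$, up to logarithms. For Daubechies wavelets of large order, $r_+-r_-$ stays bounded while both indices grow like $0.21p$. We do not close the gap between the two indices for a fixed wavelet. The longer proofs are in the Appendix.

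## 2. Image estimation

### 2.1. White noise model

The observation is
$$
dX_x=f(x)\,dx+\sigma\,dW_x,\qquad x\in[0,1]^2,
$$
where $W$ is a Wiener process and $\sigma$ is known. Estimators use its projection $P_{V_N}X$ on a space $V_N$ of dimension $N$, which may depend on $\sigma$.

The letters $c,C$ denote positive constants that may depend on $f$, $\alpha$, the wavelet and the order of the bandlets. They never depend on $\sigma$, $N$, the threshold or the scale. We write $u\asymp v$ when $cv\le u\le Cv$.

### 2.2. Geometrically regular images

A function is $\mathbf C^\alpha$ if its derivatives up to order $l=\lceil\alpha\rceil-1$ are bounded and those of order $l$ are Hölder with exponent $\alpha-l$.

**Definition 1.** An image $f$ is $\mathbf C^\alpha$ geometrically regular if it vanishes near the boundary of $[0,1]^2$ and there are finitely many arcs such that:

- each arc is the graph of a $\mathbf C^\alpha$ function of $x_1$ or of $x_2$ over an interval;
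- two arcs meet only at common endpoints, where their outgoing directions differ;
- on each component of the complement of the arcs in the square, $f$ agrees with a function of $\mathbf C^\alpha(\mathbb R^2)$.

This is the model of [6], with a support condition that makes the choice of boundary wavelets irrelevant. An image blurred by a $\mathbf C^\alpha$ kernel is itself $\mathbf C^\alpha$ and needs no arc. As in [6, Theorem 3], constants depend on the image, so we claim no uniformity in the width of the blur.

### 2.3. Earlier bounds

Bandlet approximation of these images goes back to Le Pennec and Mallat [12]. The orthogonal bases used in [6] are due to Peyré and Mallat [15]. Their analysis differentiates the wavelet transform across the edge, and thus relies on a smooth wavelet. Our lower bound does not conflict with it in that case. The smoothness requirement is absent from Theorems 2 and 3 of [6], and the bandlet estimator remains the reference for optimal rates at all $\alpha$; see the recent account in [4].

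Lower bounds are known for other geometric methods, such as nonlocal means [13] and $\alpha$-curvelet frames [16]. We know of none for bandlets beyond the minimax bound. The difficulty is that the partition, the flows and the bands all adapt to the image.

## 3. Best basis estimator and model selection

### 3.1. Oracle and penalized error

Consider a dictionary of orthonormal bases of $V_N$ with $K\ge3$ distinct vectors in all. A model $\mathcal M$ is the span of some vectors of one basis. The oracle cost at threshold $T$ is
$$
\mathcal L(f,T)=\min_{\mathcal M}\ \|f-P_{\mathcal M}f\|^2+T^2\dim\mathcal M .
$$
Thresholding at $T$ in the best basis gives the estimator $F=P_{\widehat{\mathcal M}}X$, where $\widehat{\mathcal M}$ minimizes $\|P_{V_N}X-P_{\mathcal M}X\|^2+T^2\dim\mathcal M$. By [6, Theorem 1], if $T\ge7\sigma\sqrt{\log K}$, then
$$
E\|f-F\|^2\le4\mathcal L(f,T)+64\sigma^2/K.\tag{2}
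$$

### 3.2. A converse

A large selected model could conceivably contain very little noise, since it is chosen after the noise is seen. The following theorem limits this effect to a logarithmic factor.

**Theorem 1.** *For every dictionary as above, every $f\in L^2$ and every deterministic threshold $T\ge0$,*
$$
E\|f-F\|^2\ \ge\ \frac{\mathcal L(f,\sigma)-2\sigma^2}{7\log K}.
$$

Converses in terms of maxisets were obtained by Autin et al. [2]. The proof in Appendix A rests on the fact that searching for a model adds degrees of freedom, an effect studied in [14, 17].

## 4. Bandlets and wavelet smoothness

### 4.1. Wavelet bases

Let $\phi,\psi$ be a real orthonormal scaling function and wavelet supported in $[0,L]$, with
$$
\phi(x)=\sum_{l=0}^Lh_l\,\phi(2x-l),\qquad h_0h_L\ne0,\qquad \int\phi=1 .
$$
We assume throughout that $\psi$ has $p$ vanishing moments, that $\phi\in\mathbf C^s$ for some $s>0$, and that $m_0(\xi)=\frac12\sum_lh_le^{-il\xi}$ has no zero in $(-\pi,\pi)$. Daubechies wavelets with $p\ge2$ satisfy these assumptions.

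Roughness is measured along the doubling cycle of $\xi_0=2\pi/3$, a classical device [5, Chapter 7]. Put
$$
\kappa=-\log_2|m_0(\xi_0)|.
$$
Since $2^J\xi_0=\pm\xi_0$ modulo $2\pi$, the refinement equations give
$$
|\hat\psi(2^J\xi_0)|=|m_0(\pi/3)|\,|\hat\phi(\xi_0)|\,2^{-(J-1)\kappa}\asymp2^{-J\kappa},\qquad J\ge1.\tag{3}
$$
In particular $\theta=\kappa-s$ is nonnegative. Our two indices are
$$
r_-=s+1,\qquad r_+=\frac{\kappa+2}{1-\theta}-1\quad(\text{for }\theta<1).
$$
They coincide when $\theta=0$.

Scales are indexed by powers of two $n$. Each of the three detail spaces at scale $n$ has a basis indexed by $k\in\{0,\dots,n-1\}^2$. Away from the boundary it consists of the functions
$$
n\,u(nx_1-k_1)\,v(nx_2-k_2),\qquad (u,v)\in\{(\phi,\psi),(\psi,\phi),(\psi,\psi)\}.
$$
The space $V_N$ is the sum of a coarse space and of the detail spaces with $n<\sqrt N$.

### 4.2. Dictionaries of orthogonal bandlet bases

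We follow the construction of [15], which is based on that of Alpert [1]. The index grid of each detail space is partitioned into dyadic squares. A square either keeps its wavelets or receives a flow, given by a polynomial $\tilde\gamma$ of degree at most $p$. The warped coordinate is then
$$
t=k_2-n\tilde\gamma(k_1/n),
$$
or the same expression with the two coordinates exchanged.

The points of the square are sorted by $t$, with ties broken by the coordinate along the flow. An interval for this order is a *band*. Repeated halving of the sorted list gives a binary tree of bands, whose leaves are single points. Each band carries the space of polynomials of degree less than $p$ in the warped coordinates. The bandlets are an orthonormal basis of the space at the root together with, at each node, an orthonormal basis of the complement of its space in the sum of the spaces of its children.

Let $\mathcal D_N$ be the resulting dictionary when the coefficients of each flow, expanded at the corner of its square, lie in $N^{-1/2}\mathbb Z\cap[-N^{1/2},N^{1/2}]$. It has $N\le K\le N^C$ vectors.

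The lower bound uses only the following features of this construction.

**Definition 2.** Fix an integer $D$. For each $n\ge2$, fix a family $\mathcal S_n$ of at most $n^D$ subsets of the index grid, including the grid itself, each of which meets every row in at most $D$ intervals. An orthonormal basis of $V_N$ is *nested polynomial* if each vector lies in the coarse space or in one detail space, and if, in each detail space:

- the coefficient sequence of each vector is a sum of at most $D$ terms $P\mathbf 1_B$, with $P$ a polynomial in $k$ of degree less than $D$ and $B\in\mathcal S_n$;
- any two of the sets $B$ that are used are nested or disjoint.

Bandlet bases are nested polynomial for some $D=D(p)$, even with unquantized flows. A band meets a row in $O(p)$ intervals. The order on a square is determined by the signs of at most $n^4$ affine functions of the $p+1$ coefficients of the flow, so there are polynomially many bands. Definition 2 also allows higher degrees, unbalanced trees and cuts across the flow.

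### 4.3. Approximation bounds

An edge of small slope $a$ crosses each row of coefficients over about $1/a$ columns. Along the row, the coefficients sample the primitive of $\psi$. If this primitive is rough, a polynomial fits them only over short stretches. Bandlets normally recover this cost by using one polynomial piece in many rows. We prevent this by displacing the edge slightly and independently from row to row.

**Theorem 2.** *Let $\alpha>1$ and $\theta<1$, and fix $D$ and the families $\mathcal S_n$. There is a $\mathbf C^\alpha$ geometrically regular image $f$ with a single edge such that, for all small $T$, every $N$ and every dictionary of nested polynomial bases of $V_N$,*
$$
\mathcal L(f,T)\ge c\,|\log T|^{-3}\,T^{e(\alpha,r_+)} .
$$

The next theorem shows that this construction is essentially the worst one when $\theta$ is small. Its proof uses the fact that an oblique edge benefits from the smoothness of both factors of the tensor wavelet.

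**Theorem 3.** *Let $2\le\alpha<p$ and $\alpha\le(s+1)(2s+1)$, and put $r=\min(\alpha,r_-)$. For every $\mathbf C^\alpha$ geometrically regular image $f$, all small $T$ and all $N\ge T^{-4}$, the dictionary $\mathcal D_N$ satisfies*
$$
\mathcal L(f,T)\le C\,|\log T|^{2}\,T^{e(\alpha,r)} .
$$

The proofs are in Appendices B and C.

### 4.4. Risk of bandlet estimators

The resolution $N\asymp\sigma^{-2}$ prescribed in [6] leaves a bias of order $\sigma$ on a sharp edge. This is easily repaired, and we use $N\asymp\sigma^{-4}$ in the upper bound. The lower bound holds at every polynomial resolution.

**Theorem 4.**

*(i) Let $\alpha>1$ and $\theta<1$. There is a $\mathbf C^\alpha$ geometrically regular image $f$ with a single edge such that, for any choice of resolutions, bandlet dictionaries and deterministic thresholds with $\log K=O(|\log\sigma|)$,*
$$
E\|f-F\|^2\ge c\,|\log\sigma|^{-4}\,\sigma^{e(\alpha,r_+)}\qquad\text{for all small }\sigma .
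$$

*(ii) Let $\alpha$ and $r$ be as in Theorem 3. Use $\mathcal D_N$ with $\sigma^{-4}\le N<4\sigma^{-4}$ and $T=7\sigma\sqrt{\log K}$. For every $\mathbf C^\alpha$ geometrically regular image $f$,*
$$
E\|f-F\|^2\le C\,|\log\sigma|^{3}\,\sigma^{e(\alpha,r)}\qquad\text{for all small }\sigma .
$$

*Proof.* For (i), take for $\mathcal S_n$ the family of all bands, apply Theorem 2 at $T=\sigma$, and insert the result in Theorem 1. The term $2\sigma^2$ is negligible because $e(\alpha,r_+)<2$. For (ii), insert Theorem 3 in (2), with $T\asymp\sigma|\log\sigma|^{1/2}$. ∎

For $2\le\alpha<p$, the estimator is thus minimax up to logarithms when $\alpha\le r_-$, and loses a power of $\sigma$ when $\alpha>r_+$.

For the Daubechies wavelet with $p$ vanishing moments, the formula for $|m_0|^2$ in [5] gives
$$
\kappa=\kappa_p=p-\log_4\sum_{l=0}^{p-1}\binom{p-1+l}{l}\Big(\frac34\Big)^l=(1-\log_43)\,p+O(\log p).
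$$
Lau and Sun [10] prove that $\int|\hat\phi(\xi)|(1+|\xi|)^s\,d\xi<\infty$ for all $s<\kappa_p-C/p$, with $C$ independent of $p$. We may therefore take $\theta=O(1/p)$.

**Corollary 1.** *There is an absolute constant $C_0$ such that the following holds for Daubechies wavelets with $p$ large and $2\le\alpha<p$.*

- *If $\alpha\le\kappa_p$, the estimator of Theorem 4(ii) attains the rate $\sigma^{2\alpha/(\alpha+1)}$ up to logarithms on every image of Definition 1.*
- *If $\alpha\ge\kappa_p+C_0$, every estimator of Theorem 4(i) misses this rate by a power of $\sigma$ on one fixed image.*
- *If $\alpha\ge\kappa_p+1$, the exponents in the two parts of Theorem 4 are both equal to*
$$
1+\frac{\alpha-1}{\alpha}\,\frac{\kappa_p+1}{\kappa_p+2}+O(p^{-2}).
$$

*Proof.* We have $s\asymp p$, so $p\le(s+1)(2s+1)$ for large $p$. Since $\theta=O(1/p)$, we have $\kappa_p\le r_-\le r_+\le\kappa_p+O(1)$. Moreover $1/(1+r_-)$ and $1/(1+r_+)$ both differ from $1/(\kappa_p+2)$ by $O(p^{-2})$. Now apply (1). ∎

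The failure already occurs for short filters. The Hölder exponents of the Daubechies wavelets with $p=5$ and $p=10$ exceed $1.96$ and $3.36$ respectively [8], which gives:

| $p$ | $\kappa_p$ | nearly minimax for | loses a power of $\sigma$ for |
|---|---|---|---|
| 5 | $2.176\ldots$ | $2\le\alpha\le2.96$ | $\alpha\ge4.34$ |
| 10 | $3.405\ldots$ | $2\le\alpha\le4.36$ | $\alpha\ge4.67$ |

For $p=10$ and $\alpha=9$, the worst exponent lies between $1.72$ and $1.74$, whereas the minimax exponent is $1.8$.

## Appendix A. Proof of Theorem 1

Write $P_{V_N}X=f_N+\sigma W$, where $f_N=P_{V_N}f$ and $W$ is standard Gaussian on $V_N$. Let $\mathcal R=E\|f-F\|^2$ and $d=E\dim\widehat{\mathcal M}$, and define
$$
H(x)=\tfrac12\max_{\mathcal M}\big(\|P_{\mathcal M}x\|^2-T^2\dim\mathcal M\big),\qquad G(\sigma)=EH(f_N+\sigma W).
$$
Distinct models give distinct quadratic polynomials. The maximizer at the observation is therefore almost surely unique and equal to $\widehat{\mathcal M}$, and $\nabla H=F$ there. Dominated convergence gives $G'(\sigma)=E\langle W,F\rangle$.

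Add an independent noise $\tau W'$ to the observation, and bound the maximum below by its value at $\widehat{\mathcal M}$. This yields $G(\sqrt{\sigma^2+\tau^2})\ge G(\sigma)+\tau^2d/2$. Letting $\tau\to0$, we obtain
$$
\sigma^2d\le\sigma E\langle W,F-f_N\rangle=\sigma^2E\|P_{\widehat{\mathcal M}}W\|^2-\sigma E\langle W,f_N-P_{\widehat{\mathcal M}}f\rangle .\tag{4}
$$

Let $Z_{\mathcal M}$ be the component of $W$ along $f_N-P_{\mathcal M}f$, or $0$ if this vector vanishes. We have $Ee^{Z_{\mathcal M}^2/4}\le\sqrt2$ and $\sum_{\mathcal M}K^{-\dim\mathcal M}\le(1+1/K)^K$. By Jensen's inequality,
$$
E\max_{\mathcal M}\big(Z_{\mathcal M}^2/4-\dim\mathcal M\,\log K\big)\le2,
$$
so $EZ_{\widehat{\mathcal M}}^2\le4(d+2)\log K$.

The risk $\mathcal R$ is the sum of $\sigma^2E\|P_{\widehat{\mathcal M}}W\|^2$ and $E\|f-P_{\widehat{\mathcal M}}f\|^2$. Hence (4) and the Cauchy–Schwarz inequality give
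$$
\sigma^2d\le\mathcal R+2\sigma\sqrt{\mathcal R(d+2)\log K}\le\mathcal R+\tfrac12\sigma^2(d+2)+2\mathcal R\log K .
$$
Thus $\sigma^2d\le6\mathcal R\log K+2\sigma^2$. Since $\mathcal L(f,\sigma)\le\mathcal R+\sigma^2d$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2

We may increase $D$ so that $D\ge s+1$. Let $\Psi$ be the compactly supported primitive of $\psi$. The profile of an edge of slope $a$ is
$$
\Theta_a(t)=\int\phi(y)\Psi(t+ay)\,dy .
$$
Let $\Delta_a$ be the forward difference with step $a$. Since $\psi\in\mathbf C^s$,
$$
\|\Delta_a^D\Theta_a\|_\infty\le Ca^{s+1},\qquad\|\Delta_a^D\Theta_a'\|_\infty\le Ca^{s}.\tag{5}
$$
For an interval $Q$, we write $\lambda Q$ for the concentric interval of length $\lambda|Q|$.

### B.1. An interval where the profile is both rough and steep

**Lemma 1.** *There are finitely many intervals $Q$ of length at most $1/8$, and an infinite set $\mathcal J$ of positive integers with bounded gaps, with the following property. For $J\in\mathcal J$ and $a=2^{-J}$, one of these intervals satisfies*
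$$
c\le|\Theta_a'|\le C\ \text{ on }3Q,\qquad\int_Q|\Delta_a^D\Theta_a|\ge c\,a^{\kappa+1}.
$$

*Proof.* The Fourier transform of $\Delta_a^D\Theta_a$ at $\xi_0/a$ has modulus $3^{D/2}|\hat\phi(\xi_0)|\,|\hat\psi(\xi_0/a)|\,a/\xi_0$. By (3), $\|\Delta_a^D\Theta_a\|_1\ge ca^{\kappa+1}$.

There is a fixed kernel $w$, supported in $[0,L+D]$, such that
$$
\Delta_a^D\Theta_a(t)=a\int w(y)\psi(t+ay)\,dy .
$$
For an interval $H$, let $\Lambda(a,H)$ be the integral of $|\int w(y)\psi(t+ay)dy|$ over the $t$ such that $[t,t+(L+D)a]\subset H$. By (5), the $t$ for which this interval contains a point of $\frac12\mathbb Z$ contribute $O(a^{s+1})$ to the integral over $\mathbb R$. This is $o(a^\kappa)$ because $\theta<1$. For each large $J$, one of the intervals $H=[i/2,(i+1)/2]\subset[0,L]$ therefore satisfies
$$
\Lambda(a,H)\ge ca^\kappa.\tag{6}
$$

We now move this roughness to a place where $\psi$ does not vanish. After rescaling $H$ to $[0,1]$, the restriction of $\psi$ has the form $\sum_{k=0}^{L-1}b_k\phi(\cdot+k)$. Passing to the half $i\in\{0,1\}$ of the interval replaces $b$ by
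$$
Z_ib=(b'_{m-i})_{0\le m<L},\qquad b'_m=\sum_kh_{2k-m}b_k .
$$

Both matrices $Z_i$ are invertible. This is a form of local linear independence [11], and we include the argument. Suppose $Z_ib=0$. The sequence $b'$, supported in $[-L,2L-2]$, then splits into two blocks of at most $L$ entries separated by $L$ zeros. It is orthogonal to the even translates of the high-pass filter. Each of these has $L+1$ entries and cannot meet both blocks. So each block is separately orthogonal to them, and is a finite combination of the sequences $(h_{2k-m})_m$. A nonzero such combination extends over at least $L+1$ entries, since $h_0h_L\ne0$. Hence $b'=0$ and $b=0$.

In each $H$ on which $\psi\not\equiv0$, fix a dyadic interval $Q$ of length $2^{-l}|H|\le1/8$ such that $|\psi|\ge c$ on $3Q$. Let $Z$ be the product of matrices that passes from $H$ to $Q$. Since $Z$ is invertible, the Cayley–Hamilton theorem gives $b=\sum_{j=1}^L\lambda_jZ^jb$. The vector $Z^jb$ represents $\psi$ on a subinterval of $Q$ of length $2^{-jl}|H|$. Rescaling and the triangle inequality yield
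$$
\Lambda(a,H)\le\sum_{j=1}^L|\lambda_j|\,2^{jl}\,\Lambda(2^{-jl}a,Q).
$$
Together with (6), this proves the integral bound for some $J'\in[J,J+C]$. Finally, $\Theta_a'\to\psi$ uniformly as $a\to0$, which gives the bounds on $\Theta_a'$. ∎

### B.2. The image

For each large $J\in\mathcal J$, take $a$ and $Q$ from Lemma 1 and put $\delta=a^{\kappa+1}$. Let $n$ be the largest power of two such that $\delta n^{\alpha-1}a^\alpha\le1$, and set $T_J=\delta/n$. Then
$$
a\asymp T_J^{\frac{\alpha-1}{\alpha(\kappa+2)}},\qquad na\asymp T_J^{-1/\alpha},\qquad \log n\asymp J\asymp|\log T_J| .\tag{7}
$$

By Lemma 1 and (5), $|\Delta_a^D\Theta_a|\ge c\delta$ on a subset of $Q$ of measure at least $ca^\theta$. Averaging over $t_0\in[0,a)$, we find a grid $t_0+a\mathbb Z$ with at least $ca^{\theta-1}$ points in this subset. By the second bound in (5), the inequality persists, with a smaller $c$, when such a point moves by at most $\delta$.

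Choose disjoint intervals $U_J\subset[1/3,2/3]$ of length $J^{-2}$. Let $\chi_J$ be a rescaled smooth cutoff, supported in $U_J$ and equal to $1$ on its middle half. Let $\chi$ be smooth, supported in $4Q$ and equal to $1$ on $3Q$. Let $k_J/n$ be the grid point nearest the centre of $U_J$. Define
$$
z(x)=t_0+a(nx-k_J),\qquad
\gamma_J(x)=\frac1n\Big(\chi_J(x)z(x)+\delta\sum_i\zeta_i\,\chi(z(x)-i)\Big).
$$
The sum runs over the integers $i$ whose bump lies in the middle half of $U_J$. There are $q\asymp naJ^{-2}$ of them. The numbers $\zeta_i\in[0,1]$ are chosen in Lemma 2 below.

The first term of $\gamma_J$ has $\mathbf C^\alpha$ norm $O(aJ^{C})$. The bumps have disjoint supports and norms at most $C\delta n^{-1}(na)^\alpha\le C$. The $\gamma_J$ also have disjoint supports, so $\gamma=\frac12+\sum_J\gamma_J$ is $\mathbf C^\alpha$. We take
$$
f=f_1\,\mathbf 1_{\{x_2\le\gamma(x_1)\}},
$$
where $f_1$ is smooth, compactly supported in $(0,1)^2$ and equal to $1$ on $[1/4,3/4]^2$.

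Fix $J$ and consider the detail space $(u,v)=(\phi,\psi)$ at scale $n$. Let $y[k]$ be $n$ times the wavelet coefficient of $f$. In the row $k_2=n/2+i$, let $R_i$ be the segment on which $t_k=z(k_1/n)-i$ belongs to $2Q$. Since $1/a$ is an integer, $t_k\in t_0+a\mathbb Z$. Over the supports of these wavelets, the $i$th bump is constant and the others vanish. Integrating in $x_2$ gives
$$
y[k]=\Theta_a(t_k+\delta\zeta_i),\qquad k\in R_i .\tag{8}
$$

Each $R_i$ thus contains $\rho\ge ca^{\theta-1}$ disjoint *windows* of $D+1$ consecutive points on which the $D$th difference of $y$ is at least $c\delta$ in modulus. On each window, every polynomial of degree less than $D$ makes a squared error of at least $c\delta^2$.

### B.3. One polynomial cannot serve many rows

For a set $Y$ of indices, let $\nu(Y)$ be the number of segments $R_i$ that it meets.

**Lemma 2.** *The $\zeta_i$ can be chosen so that the following holds. If $Y$ is obtained from a set of $\mathcal S_n$ by removing $b\ge0$ sets of $\mathcal S_n$, and $P$ is a polynomial of degree less than $D$, then*
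$$
\sum_{k\in Y}|y[k]-P(k)|^2\ge c\,\delta^2\big(\nu(Y)-C(b+1)\log n\big).
$$

*Proof.* Draw the $\zeta_i$ independently and uniformly. Fix $Y$, put $\nu=\nu(Y)$, and select one point of $Y$ in each segment that it meets. By (8) and Lemma 1, the values of $y$ at these points are independent. Each has density at most $C/\delta$ and lies in a fixed interval of length $C\delta$.

The values of the polynomials at these points form a subspace of $\mathbb R^\nu$ of dimension at most $D^2$. A ball of radius $\sqrt\nu$ in dimension at most $\nu$ has volume at most $C^\nu$. Splitting $\mathbb R^\nu$ into this subspace and its orthogonal complement, we see that for $\eta<1$ the random vector lies within $\eta\delta\sqrt\nu$ of the subspace with probability at most $C^\nu\eta^{\nu-D^2}$. For a small fixed $\eta$ and $\nu\ge2D^2$, this is at most $e^{-\nu}$.

For each $b$ there are at most $n^{D(b+1)}$ sets $Y$. A union bound over those with $\nu(Y)\ge(D+2)(b+1)\log n$ gives a total probability less than one. For the other sets the inequality is trivial. ∎

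By (8), this choice can be made separately for each $J$. The image $f$ is now fixed.

### B.4. Conclusion

Let $\mathcal M$ be a model of dimension $m$. In our detail space, $n$ times the coefficient sequence of $P_{\mathcal M}f$ has the form
$$
g=\sum_{B\in\mathcal A}P_B\mathbf 1_B .
$$
Here $\mathcal A\subset\mathcal S_n$ consists of at most $Dm+1$ nested or disjoint sets, and we include the whole grid among them. Put $\mathcal E=\sum_k|y[k]-g[k]|^2$.

Let $B^\circ$ be the set $B$ with its maximal proper subsets in $\mathcal A$ removed. The sets $B^\circ$ partition the grid, and $g$ is a single polynomial on each of them. Each member of $\mathcal A$ is removed at most once. With $\bar\nu=\sum_B\nu(B^\circ)$, Lemma 2 gives
$$
\mathcal E\ge c\,\delta^2\big(\bar\nu-C(m+1)\log n\big).\tag{9}
$$

Suppose that two consecutive points $k,k'$ of $R_i$ lie in $B^\circ$ and $B'^\circ$, with $B\ne B'$. Then $k'\notin B$ or $k\notin B'$, since otherwise each set would contain the other. The change therefore occurs at an end of one of the at most $D$ intervals that $B$ or $B'$ has in this row. Summing over the rows, there are at most $2D\bar\nu$ changes. Every window without a change contributes $c\delta^2$ to $\mathcal E$, so
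$$
\mathcal E\ge c\,\delta^2\,(q\rho-2D\bar\nu).\tag{10}
$$

Eliminating $\bar\nu$ between (9) and (10) gives $q\rho\le C\big(\mathcal E/\delta^2+(m+1)\log n\big)$. We have $\|f-P_{\mathcal M}f\|^2\ge\mathcal E/n^2$ and $q\rho/\log n\to\infty$. By (7), it follows that
$$
\mathcal L(f,T_J)\ge c\,\frac{T_J^2\,q\rho}{\log n}\ge c\,|\log T_J|^{-3}\,T_J^{\,2-\frac1\alpha-\frac{\alpha-1}{\alpha}\frac{1-\theta}{\kappa+2}} .
$$
The exponent is $e(\alpha,r_+)$. Since $\mathcal J$ has bounded gaps, every small $T$ satisfies $cT\le T_J\le T$ for some $J\in\mathcal J$. The theorem follows because $\mathcal L(f,T)$ increases with $T$. ∎

## Appendix C. Proof of Theorem 3

Here $1<r\le\alpha<p$ and $\phi,\psi\in\mathbf C^{r-1}$. An *edge coefficient* is one whose wavelet has a support that meets an arc. At scale $n$ there are $O(n)$ edge coefficients, each of size $O(1/n)$. By the vanishing moments, all other coefficients are $O(n^{-\alpha-1})$.

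**Lemma 3.** *Let $n$ be large, $\Omega\ge1$, $\varepsilon=\Omega^{-r}$ and $q=(n/\varepsilon)^{1/\alpha}$. Assume $q\Omega\le n$ and $N^{-1/2}\le\varepsilon/n$. In each detail space at scale $n$, the projection of $f$ can be approximated with squared error $C\varepsilon^2/n$ by $Cq\Omega\log n$ vectors of one bandlet basis.*

*Proof.* We describe the construction along an arc $x_2=\gamma(x_1)$, with $\gamma$ extended to $\mathbb R$.

**Step 1: intervals of comparable slope.** We first partition $[0,1]$ into $O(\Omega^{1/(\alpha-1)}\log2\Omega)$ dyadic intervals $H$, each with a number $A\in[1/\Omega,C]$ such that, on $H$,
$$
|\gamma'|+1/\Omega\asymp A,\qquad|\gamma^{(i+1)}|\le CA|H|^{-i}\quad(1\le i<\alpha-1).\tag{11}
$$

Start from dyadic intervals of length $\lambda\asymp\Omega^{-1/(\alpha-1)}$. On each of them, the Taylor polynomial $P$ of $\gamma'$ satisfies $|(\gamma'-P)^{(i)}|\le C\Omega^{-1}\lambda^{-i}$. If $P\ne0$, halve any interval that is longer than $1/\Omega$ and lies within its own length of a complex root of $P$. Only $O(1)$ intervals are halved in each generation, which gives the count. On a final interval away from the roots, factorizing $P$ gives (11). On an interval of length at most $1/\Omega$, it follows from the boundedness of the derivatives of $\gamma$ and the Lipschitz continuity of $\gamma'$.

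Put $\beta=\min(2r-1,\alpha)$, so that $r\le\beta<p$. On $H$, define
$$
\mu=(A\Omega)^{r/\beta},\qquad\omega=\mu/A .
$$
These numbers satisfy
$$
A^r\mu^{-\beta}=\varepsilon,\qquad c\,\Omega^{r/\beta}\le\omega\le\Omega,\qquad\mu\omega\le C\Omega^{2r/\beta}.\tag{12}
$$

Cut $H$ into the largest dyadic intervals $I$ with $|I|\le\min(|H|/\mu,1/q)$. Then keep halving any $I$ of length at least $1/n$ that is longer than $c_1$ times its distance to the abscissae of the ends of the arc, where $c_1$ is a small constant. This adds $O(\log n)$ intervals. Altogether,
$$
\sum_I\omega\le C\big(q\Omega+\Omega^{\frac{2r}{\beta}+\frac1{\alpha-1}}\log2\Omega+\Omega\log n\big)\le Cq\Omega .\tag{13}
$$
To check the last inequality, note that $q^\alpha=n\Omega^r\ge q\Omega^{r+1}$, so $q\ge\Omega^{(r+1)/(\alpha-1)}$. It is thus enough that $2r/\beta-1<r/(\alpha-1)$. If $\beta=\alpha$, this follows from $r\le\alpha$. Otherwise $r=s+1$ and $\beta=2r-1$, and it follows from $\alpha\le r(2r-1)$.

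**Step 2: squares and bands.** Let $I$ lie under the arc, with $|I|\ge1/n$. Let $\tilde\gamma$ be the Taylor polynomial of $\gamma$ at the left end of $I$, with coefficients rounded to $N^{-1/2}\mathbb Z$. Within distance $C|I|$ of $I$,
$$
|\gamma-\tilde\gamma|\le C\varepsilon/n,\qquad|\tilde\gamma^{(i+1)}|\le C\min(1,A|H|^{-i})\quad\text{for all }i\ge0 .\tag{14}
$$

Use the coordinates $x=k_1/n$ and $t=k_2-n\tilde\gamma(x)$. The edge coefficients of this arc with $x\in I$ lie in a tube $|t|\le C$. The tube is covered by $O(1)$ dyadic squares with base $I$, to which we give the flow $\tilde\gamma$.

The arcs meet at nonzero angles. For $c_1$ small, no other arc therefore comes within $C|I|$ of these squares, and the squares of different arcs are disjoint. Near the squares we have $f=f_0+f_1\mathbf 1_{\{x_2\le\gamma(x_1)\}}$, with $f_0,f_1\in\mathbf C^\alpha$. We complete the partition with single points and keep the edge coefficients among them. There are $O(1)$ of these for each interval shorter than $1/n$.

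Cut the tube into $O(\omega)$ bands of width at most $1/\omega$ in $t$. Steps 3 and 4 show that on each band, $n$ times the coefficients are within $C\varepsilon$ of a polynomial of degree less than $p$ in $(x,t)$.

Granting this, use these polynomials on the bands and zero outside the tube. The Alpert vectors of a node are orthogonal to this sequence unless the node contains a cut. By (13), at most $Cq\Omega\log n$ vectors are needed in all. The squared error is at most $Cn(\varepsilon/n)^2+Cn^{-2\alpha}$. This is $O(\varepsilon^2/n)$, since $\varepsilon=nq^{-\alpha}\ge n^{1-\alpha}$.

**Step 3: reduction to a polynomial edge.** Drop $f_0$, replace $\gamma$ by $\tilde\gamma$, and replace $f_1$ by its Taylor polynomial at a point of the arc over $I$. This changes $n$ times each coefficient by $O(\varepsilon)$. Expand the Taylor polynomial in the integration variables. The result is a bounded number of terms
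$$
G(x,t)=b(x,t)\int u_0(y)\,g(\Phi)\,dy,\qquad\Phi=\int_0^y\tilde\gamma'(x+y'/n)\,dy'-t .
$$
Here $b$ has bounded derivatives of all orders, $u_0\in\mathbf C^{r-1}$ is a monomial times $u$, and $g\in\mathbf C^r$ is the primitive of a monomial times $v$.

**Step 4: approximation on a band.** Take a Littlewood–Paley decomposition $g=\sum_{j\ge0}g_j$, with $g_0$ at frequencies $O(1/A)$ and $g_j$ at frequencies of order $2^j/A$. Then
$$
\|g_0^{(l)}\|_\infty\le C\max(1,A^{r-l}),\qquad\|g_j^{(l)}\|_\infty\le C(2^j/A)^{l-r}\quad(j\ge1).
$$
Let $G_j$ be $G$ with $g_j$ in place of $g$.

Suppose first that $\mu$ exceeds a large constant. By (11) and (14), $|\partial_y\Phi|\asymp A$, and $y\mapsto\Phi/A$ is a change of variable whose derivatives, and those of its inverse, are bounded. In the new variable, $g_j^{(l)}$ has frequencies of order $2^j$. The part of a compactly supported $\mathbf C^{r-1}$ function at these frequencies has $L^1$ norm $O(2^{-j(r-1)})$. Since $\beta-r\le r-1$, every $w$ supported in $[0,L]$ satisfies
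$$
\Big|\int w\,g_j^{(l)}(\Phi)\,dy\Big|\le C\|w\|_{\mathbf C^{r-1}}\,A^{r-l}\,2^{j(l-\beta)},\qquad j\ge1.\tag{15}
$$
Taking $l=0$ and using (12), we get
$$
\sum_{2^j>\mu}|G_j|\le CA^r\mu^{-\beta}=C\varepsilon .\tag{16}
$$
If $\mu$ is bounded, then (16), and (15) for $2^j\le\mu$, follow directly from the bounds on $g_j$.

Now rescale the band to the unit square. By (12), both $|I|$ and $1/\omega$ are $O(\min(\varepsilon^{1/p},1/\mu))$. By (14), a rescaled derivative of $\Phi$ of order $i\ge1$ is $O(\min(\varepsilon^{i/p},A\mu^{-i}))$. The same holds for its derivatives in $y$, because $n|H|\ge1$. By the chain rule, each rescaled derivative of $G_j$ of order $p$ is a bounded sum of terms
$$
\int w\,g_j^{(l)}(\Phi)\,dy,\qquad0\le l\le p,\qquad\|w\|_{\mathbf C^{r-1}}\le C\min(\varepsilon,A^l\mu^{-p}).
$$

For $j=0$, such a term is $O(\varepsilon)$ if $l\le r$, and $O(A^r\mu^{-p})=O(\varepsilon)$ if $l>r$. For $1<2^j\le\mu$, (15) bounds it by $CA^r\mu^{-p}2^{j(p-\beta)}$. Since $p>\beta$, these bounds sum to $O(A^r\mu^{-\beta})=O(\varepsilon)$.

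Taylor's formula applied to $\sum_{2^j\le\mu}G_j$, together with (16), gives the required polynomial. ∎

*Proof of Theorem 3.* Write $e=e(\alpha,r)$ and $n_0=T^{e-2}$.

At scales $n\le n_0$ we threshold in the wavelet basis. The cost at scale $n$ is at most $CnT^2+C\min(n^2T^2,n^{-2\alpha})$. These costs sum to $O(T^e)$, because $e\le2\alpha/(\alpha+1)$.

At scales $n>T^{-e}$ we discard all coefficients, at a total cost $O(T^e)$.

At the remaining scales we take $\Omega=(nT^e)^{-1/(2r)}$, so that $\varepsilon^2/n=T^e$. For fixed $T$, the quantity $q\Omega$ is proportional to $n^{(r-\alpha)/(2r\alpha)}$ and so does not increase with $n$. By (1), it equals $n_0$ at $n=n_0$. Hence $q\Omega\le n_0\le n$. Moreover $\varepsilon/n\ge T^e\ge N^{-1/2}$. Lemma 3 applies and gives a cost of at most
$$
CT^e+CT^2n_0|\log T|\le C|\log T|\,T^e
$$
at each of $O(|\log T|)$ scales. ∎

The loss comes entirely from Step 4. In each square, one could replace the Alpert basis by an orthonormal basis whose first vectors span the coefficients of the images $P\mathbf 1_{\{x_2\le\tilde\gamma(x_1)\}}$ with $\deg P<p$, as with the wavelet footprints of [7]. Step 3 then gives the error of Lemma 3 with $O(q)$ vectors. Taking $\varepsilon^2/n=T^{2\alpha/(\alpha+1)}$ gives $q\le T^{-2/(\alpha+1)}$, which restores the minimax exponent for $2\le\alpha<p$.
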